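\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of a Constant Approximation Ratio for Offline Job Scheduling in Mobile-Edge Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In mobile-edge computing (MEC), a device can save energy by sending a job to a server, provided that the job is offloaded, processed, and downloaded before its deadline. Gao, Kumar, and Easwaran proved that, for offline non-preemptive scheduling, a pseudo-polynomial algorithm saves at least $1/23$ of the optimal energy in expectation. Their proof rounds two linear programs by two different methods. We give a shorter proof using one linear program and a new rounding algorithm, $\mathtt{RBS}$, which throws copies of the fractional solution into random bins and throws overloaded copies again. The analysis consists of two elementary lemmas and the pigeonhole principle. Under the same assumptions, it gives the expected ratio $1/23$, and in fact $1/(20+\varepsilon)$ for every fixed $\varepsilon>0$, in worst-case pseudo-polynomial time.
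\end{abstract}

\section{Introduction}\label{sec:intro}
Mobile-Edge Computing (MEC) lets battery-powered end devices (EDs) hand demanding jobs to nearby servers. Such a job occupies three resources in turn: the uplink of an access point (AP), a share of a server, and the downlink of an AP. A wireless channel carries one job at a time, whereas a server can run several. A scheduler must choose the resources, the server share, and the starting times for each job that it accepts.

Gao, Kumar, and Easwaran \cite{gao2025} formalized this task as the Energy Maximization Job Scheduling Problem ($\mathsf{EMJS}$). Their main result \cite[Theorem~3]{gao2025} is a randomized pseudo-polynomial algorithm, $\mathtt{LHJS}$, with expected approximation ratio $1/23$ for the offline problem. They call a way of scheduling a job \emph{light} if it takes at most half of a server and \emph{heavy} otherwise, and solve a separate linear program (LP) for each kind. The light LP is rounded by sampling and deletion, at a loss of $16$. The heavy LP is rounded, at a loss of $7$, through a quadratic averaging argument, an elimination ordering, and a recursive fractional local ratio method.

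This paper obtains the approximation guarantee from a single argument. Our contributions are as follows.
\begin{itemize}
    \item We present Random Bin Scheduling ($\mathtt{RBS}$) for offline $\mathsf{EMJS}$. It solves only the natural LP relaxation and treats light and heavy instances alike until its last line.
    \item We prove that $\mathtt{RBS}$ has expected ratio $1/(20+\varepsilon)$ for any fixed $\varepsilon>0$, and hence $1/23$, in worst-case pseudo-polynomial time. The only outside fact that we use is that LPs can be solved in polynomial time.
\end{itemize}
The simplification comes from replacing the rounding algorithm, and Section~\ref{sec:approximation} contains the entire proof. For readers who want the bound for $\mathtt{LHJS}$ itself, the Appendix proves it by condensing the original argument. Nothing else depends on the Appendix.

\section{Related Work}\label{sec:literature}
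Earlier studies related to our proof fall into two groups: scheduling algorithms and partitions of directed graphs.

In the first group, the closest study is \cite{gao2025}. From it we take the model, the threshold $\frac12$, and the idea of testing an operation only at its starting time. Its treatment of heavy instances follows Bar-Yehuda \emph{et al.} \cite{bar2006split}, and split intervals with unequal demands were studied by Chakaravarthy \emph{et al.} \cite{chak2020}. The threshold $\frac12$ already appears in \cite{barnoy2001unified}. Rounding a scheduling LP by making copies, coloring them, and keeping the best color goes back at least to Bar-Noy \emph{et al.} \cite{barnoy2001throughput}. Recently, Gao \emph{et al.} \cite{gao2026} obtained the ratio $1/10$ for a related offloading problem. Its capacity constraints are not indexed by time, so that result does not cover $\mathsf{EMJS}$.

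In the second group, a lemma of Ball (see \cite{bourgain1989}), extended by Alon \cite{alon2006}, concerns nonnegative matrices with zero diagonal and row sums at most $1$. It partitions the indices into $2k$ classes so that row sums within each class are at most $1/k$. Gir\~ao \emph{et al.} \cite{girao2017} and Knox and \v{S}\'amal \cite{knox2017} proved list versions using a Perron--Frobenius eigenvector. The \emph{existence} of the partition in our Lemma~\ref{lemma:throws} follows from Ball's lemma. We also need to find the partition quickly, and we prove both facts directly by counting. Resampling a violated condition is the method of Moser and Tardos \cite{moser2010}, and Anastos \emph{et al.} \cite{anastos2023} applied random recoloring to random digraphs. Closest to Lemma~\ref{lemma:throws} is the work of Bernshteyn \emph{et al.} \cite{bernshteyn2026}, who analyze random recoloring for proper $(2d+1)$-colorings of digraphs with out-degree at most $d$. Our conflicts are weighted, since many small jobs can together fill a server.

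Our contribution is to reduce the whole rounding problem for $\mathsf{EMJS}$ to one such partition, together with the short count in Lemma~\ref{lemma:throws}.

\section{System Model and Problem Formulation}\label{sec:system}
\subsection{System Architecture}
We use the model of \cite{gao2025}. The set $\mathcal{M}$ of \emph{machines} is the disjoint union of the uplink channels, the servers, and the downlink channels. The channels are called virtual APs (vAPs). There are $N$ jobs, all known in advance, and time consists of the units $1,\dots,\Delta$. Operations are not preempted. A transmission takes an entire vAP, while processing takes one of the fractions of a server that the server offers.

\begin{definition}[Schedule Instance]
A schedule instance $\ell=\langle m^u_\ell,m^p_\ell,m^d_\ell,I^u_\ell,I^p_\ell,I^d_\ell,c^p_\ell\rangle$ is one admissible way to run one job remotely. It uses the uplink $m^u_\ell$, a fraction $c^p_\ell\in(0,1]$ of the server $m^p_\ell$, and the downlink $m^d_\ell$ during the time intervals $I^u_\ell$, $I^p_\ell$, and $I^d_\ell$, respectively, and saves energy $e(\ell)>0$. It is \emph{light} if $c^p_\ell\le\frac12$ and \emph{heavy} otherwise.
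\end{definition}

Let $\mathcal{L}$ be the set of instances, and let $\mathcal{L}_j$ consist of those of job $j$. Release times, deadlines, forwarding delays, server types, and ED mobility serve only to determine $\mathcal{L}$ and $e$. An instance is specified by a job, two wireless coverage windows, a server, a fraction, and three starting times, so $\mathcal{L}$ can be listed in time polynomial in the input size and $\Delta$. Our proof applies to any such list. We ignore the trivial case $\mathcal{L}=\emptyset$.

\subsection{Problem Formulation}
A \emph{slot} is a pair $s=(m,t)$ of a machine and a time unit. Let $\rho_\ell(s)$ be the fraction of $m$ that $\ell$ uses at time $t$. Thus $\rho_\ell(s)$ is $0$ or $1$ on a vAP, and $0$ or $c^p_\ell$ on a server. Offline $\mathsf{EMJS}$ asks for $\mathbf{x}\in\{0,1\}^{\mathcal{L}}$ that maximizes $\mathbf{e}\cdot\mathbf{x}=\sum_\ell e(\ell)x_\ell$ subject to
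\begin{subequations}\label{eq:emjs}
\begin{align}
    \textstyle\sum_{\ell\in\mathcal{L}}\rho_\ell(s)\,x_\ell&\le1 &&\text{for every slot } s,\label{eq:capacity}\\
    \textstyle\sum_{\ell\in\mathcal{L}_j}x_\ell&\le1 &&\text{for every job } j.\label{eq:job}
\end{align}
\end{subequations}
A set $\mathcal{S}\subseteq\mathcal{L}$ is a \emph{feasible schedule} if its indicator vector satisfies \eqref{eq:emjs}. We write $e(\mathcal{S})$ for its total saved energy and $\mathcal{S}^*$ for an optimal schedule. The LP relaxation allows any $\mathbf{x}\ge0$ that satisfies \eqref{eq:emjs}.

\section{An Approximation Algorithm for Offline EMJS}\label{sec:approximation}
This section describes $\mathtt{RBS}$ (Algorithm~\ref{alg:rbs}) and proves its guarantee. Let $s^u_\ell$, $s^p_\ell$, and $s^d_\ell$ be the slots in which the three operations of $\ell$ start. Define the \emph{interference} of $\ell'$ with $\ell$ by
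\begin{equation}\label{eq:interference}
    a(\ell,\ell')=J(\ell,\ell')+\rho_{\ell'}(s^u_\ell)+2\rho_{\ell'}(s^p_\ell)+\rho_{\ell'}(s^d_\ell),
\end{equation}
where $J(\ell,\ell')$ is $1$ if the two instances belong to the same job and $0$ otherwise.

$\mathtt{RBS}$ places \emph{copies} of instances in bins. A copy inherits the job, operations, and energy of its instance. A copy $v$ in a bin $\mathcal{B}$ is \emph{overloaded} if
\[
    \textstyle\sum_{w\in\mathcal{B}\setminus\{v\}}a(v,w)\ge1 .
\]
To \emph{throw} a copy is to take it out of its bin, if it has one, and put it in a bin chosen uniformly and independently at random, possibly the same one.

\textit{Motivation for $\mathtt{RBS}$.} Scaling an optimal LP solution by $Q$ gives copies whose total energy is at least about $Q\,e(\mathcal{S}^*)$. If they all fit into $20Q$ feasible schedules, the best of these saves at least about $e(\mathcal{S}^*)/20$. The packing itself can therefore ignore energies.

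\begin{algorithm}[tb]
    \caption{Random Bin Scheduling ($\mathtt{RBS}$)}\label{alg:rbs}
    \hspace*{\algorithmicindent}\textbf{Input}: $\mathcal{L}$, an integer $q\ge2$\\
    \hspace*{\algorithmicindent}\textbf{Output}: $\mathcal{S}$
    \begin{algorithmic}[1]
        \STATE Compute an optimal solution $\mathbf{x}$ of the LP relaxation;
        \STATE $Q\leftarrow q|\mathcal{L}|$; let $\mathcal{V}$ contain $\lfloor Qx_\ell\rfloor$ copies of each $\ell\in\mathcal{L}$;
        \STATE $k\leftarrow5Q$; open $2k$ empty bins;
        \WHILE{some copy is unplaced or overloaded}
            \STATE \textbf{if} $qk|\mathcal{V}|$ throws have been made, \textbf{return} $\emptyset$;
            \STATE Throw the first such copy;
        \ENDWHILE
        \STATE Split every bin into its light part and its heavy part, and \textbf{return} a part with the largest saved energy.
    \end{algorithmic}
\end{algorithm}

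\subsection{Feasibility of the Bins}
\begin{lemma}\label{lemma:feasible}
If a bin contains no overloaded copy, then its light part and its heavy part are both feasible schedules.
\end{lemma}

\begin{IEEEproof}
Two copies belonging to the same job would overload each other. Hence the bin consists of distinct instances and satisfies \eqref{eq:job}.

To check \eqref{eq:capacity}, fix one of the two parts and a slot $(m,t)$ that it uses. Among the members of the part that use this slot, let $v$ be one that starts last on $m$. All the others are running on $m$ when $v$ starts there. If $m$ is a vAP, any one of them would overload $v$, so $v$ is alone. If $m$ is a server, their fractions sum to less than $\frac12$, by the factor $2$ in \eqref{eq:interference}. In the light part, adding $c^p_v\le\frac12$ keeps the total below $1$. In the heavy part, every fraction exceeds $\frac12$, so again $v$ is alone.
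\end{IEEEproof}

\subsection{The Number of Throws}
\begin{lemma}\label{lemma:throws}
Each copy is thrown at most $k$ times in expectation.
\end{lemma}

\begin{IEEEproof}
Each of the four terms of \eqref{eq:interference} corresponds to one constraint in \eqref{eq:emjs}, so $\sum_{\ell'}a(\ell,\ell')x_{\ell'}\le1+1+2+1=5$ for every $\ell$. There are at most $Qx_{\ell'}$ copies of $\ell'$, and $a(v,v)\ge1$. Therefore, every $v\in\mathcal{V}$ satisfies
\begin{equation}\label{eq:row}
    \textstyle\sum_{w\in\mathcal{V}\setminus\{v\}}a(v,w)\le5Q-1=k-1 .
\end{equation}

Let $r_v$ be the expected number of throws of $v$, which is finite by line~5. Choose $v$ with the largest $r_v$. For each $w\ne v$, charge $a(v,w)$ whenever one of $v,w$ is thrown and lands in the bin holding the other. Whatever has happened before, a throw lands in a given bin with probability $1/(2k)$. By $r_w\le r_v$ and \eqref{eq:row}, the expected total charge is thus at most
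\[
    \sum_{w\ne v}a(v,w)\,\frac{r_v+r_w}{2k}\le\frac{k-1}{k}\,r_v .
\]

On the other hand, $v$ is thrown again only when it is overloaded. Every other copy then in its bin either was there when $v$ last landed or has landed there since. So at least $1$ is charged from one throw of $v$ (inclusive) to the next (exclusive), and the expected total charge is at least $r_v-1$.

Hence $r_v-1\le\frac{k-1}{k}r_v$, that is, $r_v\le k$.
\end{IEEEproof}

\subsection{The Approximation Ratio}
\begin{theorem}\label{theorem:main}
For every input of offline $\mathsf{EMJS}$ and every integer $q\ge2$, $\mathtt{RBS}$ runs in worst-case time polynomial in the input size, $\Delta$, and $q$. It always returns a feasible schedule $\mathcal{S}$, and
\[
    \mathbf{E}[e(\mathcal{S})]\ge\frac{(1-1/q)^2}{20}\,e(\mathcal{S}^*).
\]
In particular, $q=15$ gives $\mathbf{E}[e(\mathcal{S})]\ge\frac1{23}e(\mathcal{S}^*)$.
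\end{theorem}

\begin{IEEEproof}
Feasibility follows from Lemma~\ref{lemma:feasible}. The time bound follows from line~5, since the LP has pseudo-polynomial size and $|\mathcal{V}|\le QN$ by \eqref{eq:job}.

A single instance is a feasible schedule, so $e(\ell)\le e(\mathcal{S}^*)$ for every $\ell$. Also $\mathbf{e}\cdot\mathbf{x}\ge e(\mathcal{S}^*)$. The total energy of the copies is therefore
\[
    \sum_{\ell}e(\ell)\lfloor Qx_\ell\rfloor\ge(Q-|\mathcal{L}|)\,e(\mathcal{S}^*)=Q\Bigl(1-\frac1q\Bigr)e(\mathcal{S}^*).
\]
In particular, $\mathcal{V}\ne\emptyset$. By Lemma~\ref{lemma:throws} and Markov's inequality, the number of throws reaches $qk|\mathcal{V}|$ with probability at most $1/q$. So with probability at least $1-1/q$, line~7 divides all the copies among $4k=20Q$ parts, and the best part saves at least $(1-1/q)\,e(\mathcal{S}^*)/20$. This proves the bound. For $q=15$, the coefficient is $196/4500>196/4508=1/23$.
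\end{IEEEproof}

\textbf{Discussion}. For fixed $\varepsilon>0$, a large enough constant $q$ gives the ratio $1/(20+\varepsilon)$. Heavy instances, which in \cite{gao2025} need their own LP, ordering, and local ratio induction, take one sentence of Lemma~\ref{lemma:feasible}. The cost is a larger polynomial bound on the rounding time: $\mathtt{RBS}$ allows up to $5q^3|\mathcal{L}|^2N$ throws. We have not evaluated it experimentally and make no claim about its practical performance.

\section{Conclusion}\label{sec:conclusion}
This paper gave a short proof that offline $\mathsf{EMJS}$ has a randomized pseudo-polynomial algorithm with expected ratio $1/23$, and improved the ratio to $1/(20+\varepsilon)$ for every fixed $\varepsilon>0$. Four LP constraints bound the interference with any instance, random throws spread that interference over the bins, and each bin splits into two feasible schedules. We leave open whether an equally short proof can avoid making copies.

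\appendix[The Bound for LHJS Itself]
We prove here that the output $\mathcal{S}$ of $\mathtt{LHJS}$ satisfies $\mathbf{E}[e(\mathcal{S})]\ge e(\mathcal{S}^*)/23$. The ideas are those of \cite{gao2025,bar2006split}. We only merge the three probability estimates by means of \eqref{eq:interference} and unroll the recursion.

$\mathtt{LHJS}$ computes an optimal solution $\mathbf{y}$ of the LP restricted to light instances. It also computes an optimal solution $\mathbf{z}$ of the LP restricted to heavy instances, with every $c^p_\ell$ raised to $1$. The light and heavy parts of $\mathcal{S}^*$ are feasible for these two LPs, so $e(\mathcal{S}^*)\le\mathbf{e}\cdot\mathbf{y}+\mathbf{e}\cdot\mathbf{z}$. The algorithm returns the better of the following schedules $\mathcal{S}_L$ and $\mathcal{S}_H$.

\textit{Light instances.} Each job independently draws at most one of its instances, choosing $\ell$ with probability $y_\ell/8$. Each machine scans the drawn operations by starting time and accepts those that fit. The schedule $\mathcal{S}_L$ consists of the instances with all three operations accepted, so it is feasible. Given that $\ell$ is drawn, all other drawn instances belong to other jobs, and their expected total interference with $\ell$ is at most $(1+2+1)/8=\frac12$. With probability at least $\frac12$ it is below $1$, and then all three operations of $\ell$ fit. Thus $\mathbf{e}\cdot\mathbf{y}\le16\,\mathbf{E}[e(\mathcal{S}_L)]$.

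\textit{Heavy instances.} Two instances \emph{overlap} if they use a common slot, and \emph{conflict} if they overlap or belong to the same job. Of two overlapping instances, one uses a starting slot of the other. The instances using a starting slot of a given instance have total $z$-value at most $3$. Hence every nonempty subset $\mathcal{U}$ of the support of $\mathbf{z}$ satisfies
\[
    \sum_{\ell\in\mathcal{U}}z_\ell\sum_{\ell'\in\mathcal{U}\text{ overlapping }\ell}z_{\ell'}\le6\sum_{\ell\in\mathcal{U}}z_\ell ,
\]
and some inner sum, which includes $z_\ell$, is at most $6$. This lets $\mathtt{LHJS}$ order the support so that each $\ell$, together with the later instances of other jobs that overlap it, has total $z$-value at most $6$. By \eqref{eq:job}, $\ell$ and all later instances in conflict with it then have total $z$-value at most $7$.

Let $\mathcal{P}(\ell)$ consist of $\ell$ and the earlier instances in conflict with it. Unrolled, the local ratio recursion first computes, in order,
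\[
    \lambda_\ell=\max\Bigl\{0,\;e(\ell)-\textstyle\sum_{\ell'\in\mathcal{P}(\ell)\setminus\{\ell\}}\lambda_{\ell'}\Bigr\}.
\]
It then scans the instances with $\lambda_\ell>0$ in reverse order, adding each to $\mathcal{S}_H$ unless it conflicts with one already added. Thus $\mathcal{S}_H$ is feasible, and every $\ell'$ with $\lambda_{\ell'}>0$ lies in $\mathcal{P}(\ell)$ for some $\ell\in\mathcal{S}_H$. Moreover, $e(\ell)\le\sum_{\ell'\in\mathcal{P}(\ell)}\lambda_{\ell'}$ throughout the support, with equality for $\ell\in\mathcal{S}_H$. Therefore
\[
    \mathbf{e}\cdot\mathbf{z}\le\sum_{\ell'}\lambda_{\ell'}\sum_{\ell:\,\ell'\in\mathcal{P}(\ell)}z_\ell\le7\sum_{\ell'}\lambda_{\ell'}\le7\,e(\mathcal{S}_H).
\]
Adding the two bounds gives $e(\mathcal{S}^*)\le23\,\mathbf{E}[e(\mathcal{S})]$.\hfill$\blacksquare$

\end{document}
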